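# Sharp Error Bounds for Random Features in Data-Driven Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe data-driven control requires a certified bound on the error of the learned model. Kazemian and Dean gave one for Gaussian process (GP) regression with $D$ random Fourier features, with additive terms of order $D^{-1/2}$. We bound the error of the same estimator by a multiple of its own standard deviation, uniformly over states, inputs and time, for data collected in closed loop. We also determine the optimal exponent of the multiplier for RBF and Matérn kernels. For the RBF kernel, the multiplier is $(n/\lambda)^{1/4+o(1)}$ over a wide range of $D$, where $n$ is the sample size and $\lambda$ is the ridge. As a result, about $(\log n/\log\log n)^d/d!$ ordinary random features certify an error of $n^{-1/2+o(1)}$ along a trajectory in $d$ dimensions. After a data-independent linear map, the same features reproduce the exact GP error bars. No feature map of asymptotically smaller dimension can do so.

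## 1 Introduction

A controller built on a learned model is only as safe as the error bound that comes with the model. Control certificate functions (CCFs) turn such a bound into a convex constraint on the input [20]. GP regression supplies a suitable bound for control-affine systems [9], but its cost is cubic in the number of samples.

Kazemian and Dean [14] lower this cost with random Fourier features (RF) [18]. Their error bound, like that of the follow-up [15], rests on the uniform kernel error [19], which decays only as $D^{-1/2}$. Some correction is unavoidable, because RF models can underestimate the variance [22]. Avron et al. [3] show that roughly $n/\lambda$ features spectrally approximate a fixed kernel matrix, and that this many are needed on domains that grow with $n$. Confidence bounds with fewer features are known for deterministic frequency grids [17, 13]. Ming and Yu [16] show that random Fourier expansions approximate smooth functions at spectral rates, but this alone does not calibrate the RF posterior variance.

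We keep the estimator of [14] and ask how much its error bars must be enlarged, including when $D$ is far too small to approximate the GP posterior. We answer with matching upper and lower exponents. To our knowledge, these exponents are new, as is a polynomially small certificate for this estimator with polylogarithmically many features.

Several ingredients are borrowed. Absorbing approximation error into the confidence multiplier appears in [6, 13]. Our notion of domination is dual to approximation with bounded coefficients, studied in [4]. Balancing the polynomial degree in an extrapolation problem follows [11, 5]. The optimal feature count combines sample compression [12] with a Remez inequality [7].

## 2 Background and Problem Setting

Consider an unknown system $\dot x=f(x)+g(x)u$ with $u\in\mathbb R^m$. The state lies in a compact set $\mathcal X\subset\mathbb R^d$ with nonempty interior. Put $\ell=\max_{x\in\mathcal X}\|x\|_1$, $s=(x,u)$ and $y=(y^0,\dots,y^m)=(1,u)$.

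### 2.1 Control Certificate Functions

A CCF $C$ with comparison function $\alpha$ certifies stability or safety when the applied input satisfies
$$\dot C(x,u)+\alpha(C(x))\le 0. \tag{1}$$
The unknown function $h=\dot C$ is affine in the input: $h(s)=\sum_{j=0}^m y^jh_j(x)$.

### 2.2 Gaussian Process Regression

We use the affine dot product kernel $\sum_j y^jy'^jk_j(x,x')$ of [9]. Here $k_j(x,x')=\mathbb E\cos(\omega^\top(x-x'))$, with $\omega$ drawn from a spectral distribution $p_j$.

**Assumption 1.** We have $\|h\|^2:=\sum_j\|h_j\|_{\mathcal H_{k_j}}^2\le B^2$, and we observe $z_i=h(s_i)+\xi_i$. Each $s_i$ may depend on the random features and on all earlier observations. Given these and $s_i$, the noise $\xi_i$ is centered and $R$-sub-Gaussian.

Let $\mu$ and $\sigma^2$ be the GP posterior mean and variance with ridge $\lambda>0$, and let $K$ be the kernel matrix. The standard GP bound [2] is $|h-\mu|\le\beta\sigma$, where
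$$\beta=B+R\lambda^{-1/2}\sqrt{\log\det(I+K/\lambda)+2\log(1/\delta)}.$$

### 2.3 Random Features

For each $j$, draw $J=D/2$ independent frequencies $\omega_a$ from $p_j$ and set
$$\psi_j(x)=J^{-1/2}\big(\sin\omega_a^\top x,\ \cos\omega_a^\top x\big)_{a\le J},\qquad \varphi(s)=\big(y^j\psi_j(x)\big)_{j=0}^m .$$
Let $\Phi$ have rows $\varphi(s_i)^\top$, $i\le n$, and let $V=\Phi^\top\Phi+\lambda I$. The RF posterior is
$$\hat\mu(s)=\varphi(s)^\top V^{-1}\Phi^\top z,\qquad \hat\sigma(s)^2=\lambda\,\varphi(s)^\top V^{-1}\varphi(s).$$
For a ridge proportional to $n$, Proposition 1 of [14] has the form
$$|h(s)-\hat\mu(s)|\le\beta'\hat\sigma(s)+\epsilon_0\big(b_0+b_1\|u\|+b_2\|u\|^2\big). \tag{2}$$
Here $\beta'$ is a GP confidence multiplier, $b_0\ge\beta'$, and $\epsilon_0$ is the uniform kernel error.

## 3 Results on Certified Random Features Control

We replace (2) by
$$|h(s)-\hat\mu(s)|\le\hat\beta\,\hat\sigma(s),\qquad \hat\beta=\Gamma B+R\lambda^{-1/2}\sqrt{\log\det(V/\lambda)+2\log(1/\delta)}, \tag{3}$$
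and seek the smallest valid multiplier $\Gamma$. The data enter through
$$N_n=1+\frac4\lambda\sum_{i\le n}\|y_i\|^2,$$
which is of order $1+n/\lambda$ for bounded inputs.

### 3.1 Error Bounds

Say that a kernel has *order* $\tau$ if its spectral density lies between $C_1e^{-C_2\|\omega\|^\tau}$ and $C_3e^{-C_4\|\omega\|^\tau}$ for positive constants $C_i$. RBF kernels with arbitrary length scales have order 2.

Fix $\mathcal X$, $m$ and the kernels, and let $N\to\infty$ with $D=D(N)$. We treat two cases, assuming that the limits below exist.

**(i)** All kernels have order $\tau>1$. Put
$$t=\lim\frac{(d!\,D)^{1/d}\log\log N}{\log N}\in[0,\infty],\qquad \rho=\lim\min\Big\{1,\frac{\log\log D}{\log\log N}\Big\},$$
$$E_0=\max\Big\{0,\ \frac12-t\Big(1-\frac1\tau\Big)\Big\},\qquad E=\max\Big\{E_0,\ \frac{1-\rho}{2(\tau-\rho)}\Big\}.$$

**(ii)** All kernels are Matérn, and $\kappa=\lim\log D/\log N\in(0,1]$. Put $E=(1-\kappa)/2$.

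**Theorem 1.** *Fix $\theta>0$. With probability tending to one over the frequencies, the following hold.*

*(a) Validity. Take any $\lambda>0$ and $\delta\in(0,1)$, and any $h$ and data satisfying Assumption 1. With probability at least $1-\delta$, (3) holds with $\Gamma=N^{E+\theta}$ for all $s\in\mathcal X\times\mathbb R^m$ and all $n$ with $N_n\le N$.*

*(b) Sharpness. For every $\lambda\ge(\log N)^{d+1}/N$, there are data points with $N_n\le N$, a query $s$, and a function $h$ of norm one that vanishes at every data point and satisfies*
$$h(s)>N^{E-\theta}\hat\sigma(s).$$

*(c) Optimal features. In case (i), there are data-independent $D\times D$ matrices $M_j$ such that (a) holds for the features $M_j\psi_j$, with $E_0$ in place of $E$. If $t>\tau/(2\tau-2)$, one may take $\Gamma=1+o(1)$, and the half-width is uniformly at most $(1+o(1))\beta\sigma(s)$. If $E_0>0$, then (b) holds with $E_0$ in place of $E$ for all maps $\psi_j:\mathcal X\to\mathbb R^D$, random or not.*

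In (b), the functions $Bh$ and $-Bh$ generate the same observations. An interval of half-width $BN^{E-\theta}\hat\sigma(s)$, however it is centered, misses one of them with probability at least $1/2$. So $E$ is optimal among bounds that, like (2), hold on the whole norm ball once the features are drawn.

For the RBF kernel, the theorem reads as follows.

| Number of features $D$ | Optimal $\Gamma$, up to $N^{o(1)}$ |
|---|---|
| $(t\log N/\log\log N)^d/d!$, with $t\le1/2$ | $N^{(1-t)/2}$ |
| from $t=1/2$ up to $\exp((\log N)^{o(1)})$ | $N^{1/4}$ |
| $\exp((\log N)^\rho)$, with $0<\rho<1$ | $N^{(1-\rho)/(4-2\rho)}$ |
| at least $\exp((\log N)^{1-o(1)})$ | $1$ |

The upper bounds follow from three finite-sample statements. For a real signed measure $c=\sum_ic_i\delta_{x_i}$ with finite support in $\mathcal X$, let $\|c\|_1$ be its total variation, and write
$$\|c\|_k^2=\sum_{i,i'}c_ic_{i'}k(x_i,x_{i'}),\qquad \psi(c)=\sum_ic_i\psi(x_i).$$

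**Definition 1.** A map $\psi$ is *$(A,\epsilon)$-dominating* if $\|c\|_k\le A\|\psi(c)\|+\epsilon\|c\|_1$ for all $c$. It is *$\epsilon$-accurate* if $\big|\|\psi(c)\|-\|c\|_k\big|\le\epsilon\|c\|_1$ for all $c$.

**Proposition 1.** *Under Assumption 1, each of the following holds with probability at least $1-\delta$, for all $n$ and $s$.*

*(a) If the RF maps $\psi_j$ are $(A,\epsilon)$-dominating, then (3) holds with $\Gamma=A+\epsilon\sqrt{N_n}$.*

*(b) If they are replaced by $\epsilon$-accurate maps with $\epsilon\le1/2$, then (3) holds with $\Gamma=1+2\epsilon\sqrt{N_n}$. Moreover, $|\hat\sigma-\sigma|\le\epsilon\sqrt{N_n}\,\sigma$ and $\hat\beta\hat\sigma\le\Gamma^2\beta\sigma$.*

A uniform kernel error $\epsilon_0$ gives $(1,\sqrt{\epsilon_0})$-domination. Thus the additive terms in (2) can be absorbed under the hypothesis of [14] alone. In the first three rows of the table, however, this gives only $\Gamma=N^{1/2-o(1)}$. The gain comes from allowing $A$ to be large.

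**Proposition 2.** *Suppose $p$ has a density, and let $\theta\in(0,1]$. There is a constant $C_0=C_0(p,d,\theta)$ with the following property. Let $q\ge C_0$ be an integer and let $D\ge(1+\theta)q^d/d!$. With probability at least $1-3e^{-\theta^2D/64}$, for every $T\ge C_0$ there is a matrix $M$ with $\|M\|\le A$ such that $M\psi$ is $\epsilon$-accurate, where*
$$A=\sqrt D\,(C_0T)^q,\qquad \epsilon=\sqrt D\,\Big(\frac{C_0\ell T}{q}\Big)^q+\mathbb P(\|\omega\|_\infty>T)^{1/2}.$$
*In particular, $\psi$ is $(A,\epsilon)$-dominating.*

The last statement covers every shift-invariant kernel. It is a short consequence of the restricted isometry theorem of [8].

**Proposition 3.** *Let $\delta_2\in(0,1)$, and let $T_0>0$ satisfy $\mathbb P(\|\omega\|_\infty>T_0)\le\delta_2/D$. With probability at least $1-\delta_2$, the map $\psi$ is $(2,\epsilon)$-dominating with*
$$\epsilon^2=O(G/D),\qquad G=d\log(2+\ell T_0D)\log^2(2D)+\log(2/\delta_2).$$
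*The implied constant is absolute.*

The proofs are in the appendix. Since $\hat\mu$ is affine in $u$ and $\hat\sigma$ is the norm of an affine function of $u$, (3) yields the second-order cone program
$$u^*(x)=\arg\min_u\|u\|^2\quad\text{s.t.}\quad\hat\mu(x,u)+\hat\beta\hat\sigma(x,u)+\alpha(C(x))\le0 .$$
Whenever (3) holds, every feasible input satisfies (1), even if the model is retrained on the controller's own data.

### 3.2 Closed-Loop Learning with the RBF Kernel

Let $D_n=(\log n/\log\log n)^d/d!$, and fix $\theta\in(0,1)$, $B$, $R$ and $\delta$.

**Corollary 1.** *Use RBF kernels and uniformly bounded inputs over a horizon $n\to\infty$.*

*(a) Let $D\sim(1+\theta)D_n$ and $\lambda=n^{-b}$ with $-1<b\le1$. With probability at least $1-\delta-o(1)$, the unmodified RF estimator satisfies (3) at every step. At all but $n/\log n$ steps, its half-width at the next visited point is at most $n^{-(1+b)/4+o(1)}$.*

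*(b) With the same $D$, the same probability and $\lambda=1$, the features $M_j\psi_j$ give a valid half-width of at most $(1+o(1))\beta\sigma(s)$ at every step and every $s$.*

*(c) If $D\le(1-\theta)D_n$ and $\lambda=1$, then for any feature maps $\psi_j$, some query and some dataset of at most $n$ points have $\hat\sigma\le n^{-\Omega(1)}\sigma$.*

So a constant ridge certifies an error of $n^{-1/4+o(1)}$, and the ridge $1/n$ certifies $n^{-1/2+o(1)}$. Reaching the latter accuracy through (2) takes at least $n^{1-o(1)}$ features.

The count also improves on tensor grids such as those of [17]. By (c) applied along each axis, a symmetric tensor grid needs $(1-o(1))\log n/\log\log n$ nodes per axis to reproduce $\sigma$. That is about $d!$ times as many features. The count $q^d/d!$ is familiar from Taylor features [10], and here it is attained by unselected random frequencies.

These results have limits. The $o(1)$ terms decay slowly and depend on $d$, $\mathcal X$ and the kernels. The matrices $M_j$ may have large norm, so applying them may require extended precision. We report no experiments and make no claim about speed at moderate sample sizes.

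## A Proofs of the Error Bounds

Write $r_c(\omega)=\sum_ic_ie^{\mathrm i\omega^\top x_i}$ and $\Omega_W=[-W,W]^d$. Then
$$|r_c|\le\|c\|_1,\qquad \|c\|_k=\|r_c\|_{L^2(p)},\qquad \|\psi(c)\|^2=\frac1J\sum_{a\le J}|r_c(\omega_a)|^2 .$$

### A.1 Proof of Proposition 1

**1. Variational form of the variance.** For $w\in\mathbb R^n$, let $c_j=y^j\delta_x-\sum_iw_iy_i^j\delta_{x_i}$, and define
$$e(w)^2=\sum_j\|c_j\|_{k_j}^2+\lambda\|w\|^2,\qquad \hat e(w)^2=\sum_j\|\psi_j(c_j)\|^2+\lambda\|w\|^2 .$$
Completing the square gives $\sigma=\min e$ and $\hat\sigma=\min\hat e$. The second minimum is attained at $\hat w=\Phi V^{-1}\varphi(s)$, and $\hat\mu=\hat w^\top z$.

**2. Total variation of the residual.** Let $v_j=\sum_i|w_iy_i^j|$, so that $\sum_jv_j^2\le\|w\|^2\sum_i\|y_i\|^2$. RF vectors have unit norm, so $|y^j|\le\|\psi_j(c_j)\|+v_j$. Hence $\|c_j\|_1\le\|\psi_j(c_j)\|+2v_j$, and Cauchy–Schwarz gives
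$$Z(w):=\Big(\sum_j\|c_j\|_1^2\Big)^{1/2}\le\sqrt{N_n}\,\hat e(w).$$
Since $k_j(x,x)=1$, the same argument gives $Z\le\sqrt{N_n}\,e$. For $\epsilon$-accurate maps with $\epsilon\le1/2$, we have $\|\psi_j(x)\|\in[1/2,3/2]$. Then $\|c_j\|_1\le2\|\psi_j(c_j)\|+4v_j$, and so $Z\le2\sqrt{N_n}\,\hat e$.

**3. Bias.** At $w=\hat w$, the reproducing property gives
$$\Big|h(s)-\sum_i\hat w_ih(s_i)\Big|\le B\Big(\sum_j\|c_j\|_{k_j}^2\Big)^{1/2}\le B\big(A\hat\sigma+\epsilon Z(\hat w)\big)\le\Gamma B\hat\sigma,$$
where $A=1$ in part (b).

**4. Noise.** By Theorem 1 of [1], with probability at least $1-\delta$, for all $n$,
$$\|\Phi^\top\xi\|_{V^{-1}}^2\le R^2\big(\log\det(V/\lambda)+2\log(1/\delta)\big).$$
Also $|\hat w^\top\xi|\le\lambda^{-1/2}\hat\sigma(s)\|\Phi^\top\xi\|_{V^{-1}}$ for every $s$. Together with step 3, this proves (3).

**5. Comparison with the GP.** In part (b), put $\chi=\epsilon\sqrt{N_n}$. Then $|\hat e-e|\le\epsilon Z\le\chi e$, and minimizing gives $|\hat\sigma-\sigma|\le\chi\sigma$. The same holds at all earlier times. The determinant lemma gives
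$$\log\det(V/\lambda)=\sum_{i\le n}\log\big(1+\hat\sigma_{i-1}(s_i)^2/\lambda\big), \tag{4}$$
and the analogous identity holds for the exact GP. By concavity of the logarithm, (4) is at most $(1+\chi)^2\log\det(I+K/\lambda)$. Hence $\hat\beta\le\Gamma\beta$ and $\hat\beta\hat\sigma\le\Gamma^2\beta\sigma$. ∎

### A.2 Proof of Proposition 2

Let $\mathcal P_q$ be the real vector space of complex polynomials on $\mathbb R^d$ of degree less than $q$, with even real part and odd imaginary part. Put $\|P\|_J^2=J^{-1}\sum_{a:\,\omega_a\in\Omega_W}|P(\omega_a)|^2$. Call the frequencies *$(q,W,\Lambda)$-norming* if
$$\sup_{\Omega_W}|P|\le\Lambda\|P\|_J\qquad\text{for all }P\in\mathcal P_q .$$
Taking $P=1$ shows that $\Lambda\ge1$.

**1. Extrapolation.** We claim that for norming frequencies and any $T\ge W$, the required matrix exists with
$$A=\Lambda(2T/W)^q,\qquad \epsilon=2\Lambda(2e\ell T/q)^q+\mathbb P(\|\omega\|_\infty>T)^{1/2}. \tag{5}$$

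Regard $v\in\mathbb R^D$ as the function $\omega_a\mapsto\sqrt J(v_{a,\cos}+\mathrm iv_{a,\sin})$. Under this identification, $\psi(c)$ is the restriction of $r_c$ to the frequencies. Let $\Pi v\in\mathcal P_q$ be the least-squares fit to $v$ in $\|\cdot\|_J$. The map $\Pi$ is real-linear, and $\|\Pi v\|_J\le\|v\|_J\le\|v\|$.

Chebyshev's growth inequality, applied on lines through the origin, gives $\sup_{\Omega_T}|P|\le(2T/W)^q\sup_{\Omega_W}|P|$. (For complex $P$, multiply by a phase and take the real part.) Thus $\sup_{\Omega_T}|\Pi v|\le A\|v\|_J$. Define the positive semidefinite matrix $M$ by
$$\|Mv\|^2=\int_{\Omega_T}|\Pi v|^2\,dp .$$
Then $\|M\|\le A$.

Let $P_c\in\mathcal P_q$ be the Taylor polynomial of $r_c$ of degree $q-1$ at zero. It satisfies
$$|r_c(\omega)-P_c(\omega)|\le\|c\|_1\,(e\ell\|\omega\|_\infty/q)^q .$$
Since $\Pi P_c=P_c$, on $\Omega_T$ we have
$$|\Pi r_c-r_c|\le|\Pi(r_c-P_c)|+|P_c-r_c|\le\big[A(e\ell W/q)^q+(e\ell T/q)^q\big]\|c\|_1 .$$
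The bracket is at most $2\Lambda(2e\ell T/q)^q$. Outside $\Omega_T$ we use $|r_c|\le\|c\|_1$. The triangle inequality in $L^2(p)$ now proves (5).

**2. Retaining most frequencies.** Choose $W\ge1$ and $H$ so that $U=\{\omega\in\Omega_W:p(\omega)\le H\}$ has probability at least $1-\theta/8$. By Hoeffding's inequality, the number $J'$ of frequencies in $U$ is at least $(1-\theta/4)J$, except with probability $e^{-\theta^2D/64}$. Condition on their indices. They are then independent, with a common law $p_U$ whose density is at most $2H$.

Let $\mathcal V$ be the space of even, or of odd, real polynomials of degree less than $q$. In either case its dimension is $Q=(1+o(1))q^d/(2\,d!)$. For large $q$ we therefore have $J'\ge(1+\theta/3)Q$, and so $F:=J'-Q\ge\theta J'/4$.

**3. Compression.** Almost surely, every set $I$ of $Q$ retained frequencies admits unique interpolation in $\mathcal V$. Let $L_a^I$, $a\in I$, be its Lagrange basis, and define
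$$S_I=\{\omega\in U:\ |L_a^I(\omega)|\le1\text{ for all }a\in I\}.$$
Let $I^*$ maximize the absolute value of the interpolation determinant. By Cramer's rule, $S_{I^*}$ contains every retained frequency.

Put $\vartheta=\theta/(4e^2)$. For a fixed $I$, the set $S_I$ is independent of the other $F$ frequencies. The probability that $p_U(S_I)\le\vartheta$ and $S_I$ contains all of them is thus at most $\vartheta^F$. There are $\binom{J'}F\le(4e/\theta)^F$ choices of $I$. Except with probability $e^{-F}\le e^{-\theta^2D/64}$, we obtain $p_U(S_{I^*})>\vartheta$, and hence $\operatorname{vol}(S_{I^*})\ge\vartheta/(2H)$.

**4. From a set of positive volume to the cube.** The Remez inequality of [7] states that, for a convex body $\Omega\subset\mathbb R^d$, a measurable $S\subset\Omega$ of positive volume and a real polynomial $P$,
$$\sup_\Omega|P|\le\big(4d\operatorname{vol}\Omega/\operatorname{vol}S\big)^{\deg P}\sup_S|P| .$$
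On $S_{I^*}$, every $P\in\mathcal V$ satisfies $|P|\le\sum_{a\in I^*}|P(\omega_a)|\le\sqrt{QJ}\,\|P\|_J$. Apply both facts to the real and imaginary parts of an element of $\mathcal P_q$. With probability at least $1-3e^{-\theta^2D/64}$, the frequencies are
$$(q,\ W,\ C_5^q\sqrt D)\text{-norming}, \tag{6}$$
where $W$ and $C_5$ depend only on $p,d,\theta$. Substituting into (5) completes the proof. ∎

### A.3 Proof of Proposition 3

**1. Discretization.** With probability at least $1-\delta_2/2$, all frequencies lie in $\Omega_{T_0}$. Take an $\ell_1$-net $\mathcal N\subset\mathcal X$ of radius $1/(T_0\sqrt D)$, with $|\mathcal N|\le(1+2\ell T_0\sqrt D)^d$. Move each atom of $c$ to a nearest net point, obtaining $c'$. On $\Omega_{T_0}$ we have $|r_c-r_{c'}|\le\|c\|_1/\sqrt D$. Therefore
$$\|c'\|_1\le\|c\|_1,\qquad\|\psi(c-c')\|\le\|c\|_1/\sqrt D,\qquad\|c-c'\|_k\le3\|c\|_1/\sqrt D .$$

**2. Concentration on the net.** Theorem 1.1 of [8] gives absolute constants $\gamma_0,C_6,C_7$ with the following property. Let $X_1,\dots,X_J\in\mathbb C^{\mathcal N}$ be i.i.d. with coordinates of modulus at most one. Let $\mathcal T\subset\{\|c\|_1\le\sqrt v\}$ and $\gamma\in(0,\gamma_0)$. If $J\ge C_6\gamma^{-2}v\log(e|\mathcal N|)\log^2(v/\gamma)$, then with probability at least $1-2e^{-\gamma^2J/v}$,
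$$\sup_{c\in\mathcal T}\Big|\frac1J\sum_a|\langle c,X_a\rangle|^2-\mathbb E|\langle c,X_1\rangle|^2\Big|\le C_7\gamma\Big(1+\sup_{c\in\mathcal T}\mathbb E|\langle c,X_1\rangle|^2\Big).$$

Take $X_a=(e^{\mathrm i\omega_a^\top x})_{x\in\mathcal N}$, and let $\mathcal T$ consist of the real $c$ with $\|c\|_1\le\sqrt v$ and $\|c\|_k\le1$. Fix $\gamma$ with $2C_7\gamma\le3/4$. Let $v$ be a sufficiently small absolute multiple of $D/G$. If $v<1$, the proposition follows from $\|c\|_k\le\|c\|_1$.

Otherwise the theorem applies with failure probability at most $\delta_2/2$. It gives $\|\psi(c)\|\ge1/2$ for every $c\in\mathcal T$ with $\|c\|_k=1$. By homogeneity, $\|c'\|_k\le2\|\psi(c')\|+v^{-1/2}\|c'\|_1$ for all $c'$ on the net. Step 1 then gives the claim with $\epsilon=v^{-1/2}+5D^{-1/2}$. ∎

### A.4 Upper Bounds in Theorem 1

In case (ii), the spectral tails are polynomial. Proposition 3 with $\delta_2=1/D$ gives $\epsilon=D^{-1/2+o(1)}$, and Proposition 1(a) finishes the proof.

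Now consider case (i). Every RF map is $(0,1)$-dominating. This settles $t=0$, with $M_j=I$ in (c), so assume $t>0$. For a constant $a>0$, put
$$L=\log N,\qquad q=\lfloor aL/\log L\rfloor,\qquad a_*=\frac{\tau}{2(\tau-\rho)} .$$
For every constant $b$,
$$\big(L^{b+o(1)}\big)^q=N^{ab+o(1)}. \tag{7}$$

**1. Norming on a large cube.** Let $a<t$. We show that, with probability tending to one, the frequencies are $(q,W,\Lambda)$-norming with
$$W=L^{\rho/\tau+o(1)}\le L^{1/\tau},\qquad\Lambda=N^{o(1)}.$$

Along values of $N$ with $D\le L^{8d}$, we have $\rho=0$. Since $a<t$, the ratio $d!D/q^d$ eventually exceeds a constant greater than one. The claim then follows from (6).

If $D>L^{8d}$, put $Y=\min\{\log D,L/\log L\}$ and $W=(\gamma Y)^{1/\tau}$. For a small constant $\gamma>0$ and large $N$, the measure $p$ dominates $e^{-Y/2}$ times the uniform distribution on $\Omega_W$.

Let $v(\omega)\in\mathbb R^{q^d}$ list the tensor Legendre polynomials of coordinate degrees less than $q$, orthonormal for this uniform distribution, and set $v=0$ outside $\Omega_W$. Then $\|v\|^2\le q^{2d}$ and $\mathbb E\,vv^\top\succeq e^{-Y/2}I$. The matrix Chernoff inequality [21, Theorem 1.1] gives
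$$\mathbb P\Big(\lambda_{\min}\Big(\frac1J\sum_{i\le J}v(\omega_i)v(\omega_i)^\top\Big)<\frac{e^{-Y/2}}2\Big)\le q^d\exp\Big(-\frac{Je^{-Y/2}}{8q^{2d}}\Big).$$
The right side tends to zero because $Je^{-Y/2}\ge\sqrt D/2\ge L^{4d}/2$. Expanding $P\in\mathcal P_q$ in this basis gives the norming property with $\Lambda=\sqrt2\,q^de^{Y/4}=N^{o(1)}$.

A union bound covers the $m+1$ kernels.

**2. Choosing the degree.** Take $T=L^{1/\tau}\log L$. Then $\mathbb P(\|\omega\|_\infty>T)$ decays faster than every power of $N$. By (5) and (7),
$$A=N^{a(1-\rho)/\tau+o(1)},\qquad\epsilon\sqrt N=N^{1/2-a(1-1/\tau)+o(1)} .$$
The two exponents agree at $a=a_*$, where both equal $(1-\rho)/(2(\tau-\rho))$. As $a$ increases to $\min\{t,a_*\}$, their maximum tends to $E$. Proposition 1(a) now gives part (a).

For the features $M_j\psi_j$, use Proposition 1(b), which does not involve $A$. Letting $a$ increase to $t$ gives the exponent $E_0$. If $t>\tau/(2\tau-2)$, choose $a$ between these two numbers, so that $\epsilon\sqrt N\to0$. This proves the upper bounds in (c). ∎

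### A.5 Lower Bounds in Theorem 1

All inputs below are zero, so only $k=k_0$ and $\psi=\psi_0$ matter. Fix a cube $x_0+[0,\eta_0]^d\subset\mathcal X$ with $0<\eta_0\le1$.

**1. A measure that the features miss gives a small variance.** Let $S\subset\mathcal X$ have $Q=O(L^d)$ points. Suppose that some $c\ne0$ on $S$ satisfies
$$\|\psi(c)\|\le N^{-1/2}\|c\|_1. \tag{8}$$
Rescale $c$ so that its coefficient of largest modulus equals one, and let $x$ be the corresponding point. Use $x$ as the query. As data, take $n_0=\lfloor\lambda(N-1)/(4Q)\rfloor$ copies of each point of $S\setminus\{x\}$.

Then $N_n\le N$. Since $\lambda N\ge L^{d+1}$, we have $n_0\to\infty$ and $\lambda/n_0=N^{-1+o(1)}$. Give each copy of $x_i$ the weight $-c_i/n_0$. Step 1 of A.1 yields
$$\hat\sigma(x,0)^2\le Q^2/N+\lambda Q/n_0=N^{-1+o(1)}. \tag{9}$$

**2. The true kernel misses no measure on a lattice.** In case (i), keep $q=\lfloor aL/\log L\rfloor$, put $\eta=\eta_0/q$, and let
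$$S=\{x_0+\eta\mathbf n:\ \mathbf n\in\mathbb N_0^d,\ \|\mathbf n\|_1\le q\}.$$
We claim that every $c$ on $S$ satisfies
$$\|c\|_k\ge N^{-a(1-1/\tau)-o(1)}\|c\|_1. \tag{10}$$

Let $T=q^{1/\tau}$, so that $\eta T\le1$, and put $\zeta_j=(e^{\mathrm i\eta\omega^j}-1)/(\eta T)$ for the coordinates $\omega^j$ of $\omega$. Up to a phase, $r_c$ is a polynomial in $\zeta$ of total degree at most $q$. Let $b$ be its coefficient vector. Expanding in the variables $e^{\mathrm i\eta\omega^j}$ gives
$$\|c\|_1\le(2/(\eta T))^q\|b\|_1 .$$

For $v\in[0,1]^d$, interpolate this polynomial on the tensor grid $\omega^j=T(i+v_j)/(q+1)$, $0\le i\le q$. In each coordinate, the nodes $\zeta$ have modulus at most one, and nodes $i$ and $i'$ are at distance at least $|i-i'|/(2q+2)$. The coefficients of each univariate Lagrange polynomial therefore have $\ell_1$ norm at most
$$\frac{2^q(2q+2)^q}{i!\,(q-i)!}\le(8e)^q .$$
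So $\|b\|_1$ is at most $(8e)^{dq}$ times the sum of $|r_c|$ over the grid. Averaging over $v$ gives
$$\|b\|_1\le(8e)^{dq}(q+1)^d\,T^{-d}\int_{[0,T]^d}|r_c|\,d\omega\le e^{O(q)}\|c\|_k .$$
The last inequality uses Cauchy–Schwarz and $p\ge e^{-O(q)}$ on $[0,T]^d$. Since $\eta T=L^{1/\tau-1+o(1)}$, (7) proves (10).

For any $x\in S$, project $k(\cdot,x)$ onto the orthogonal complement of the functions $k(\cdot,x')$, $x'\in S\setminus\{x\}$, and normalize. The resulting $h_0$ vanishes on $S\setminus\{x\}$. Its value at $x$ is the norm of the projection, which is at least $N^{-a(1-1/\tau)-o(1)}$ by (10). Set $h_j=0$ for $j\ge1$. If (8) has a nonzero solution, then (9) gives
$$h(x,0)\ge N^{1/2-a(1-1/\tau)-o(1)}\,\hat\sigma(x,0). \tag{11}$$

**3. Too few features.** If $a>t$, then $|S|\ge q^d/d!>D$ for large $N$. For any map $\psi:\mathcal X\to\mathbb R^D$, some nonzero $c$ on $S$ has $\psi(c)=0$. Letting $a$ decrease to $t$ in (11) proves the last claim of (c). It also proves (b) when $t\le a_*$.

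**4. Frequencies that are too small.** Suppose $\rho<1$ and $a>a_*$. With probability tending to one, all frequencies lie in $\Omega_W$, where $W=O((\log D+\log L)^{1/\tau})=L^{\rho/\tau+o(1)}$. Take the finite difference along the first axis,
$$c=\sum_{i=0}^q(-1)^i\binom qi\delta_{x_0+i\eta\mathbf e_1},\qquad |r_c(\omega)|=|1-e^{\mathrm i\eta\omega^1}|^q. \tag{12}$$
Then $\|c\|_1\ge1$ and
$$\|\psi(c)\|\le(\eta W)^q=N^{-a(1-\rho/\tau)+o(1)}\le N^{-1/2}.$$
So (8) holds. Letting $a$ decrease to $a_*$ in (11) gives the exponent $(1-\rho)/(2(\tau-\rho))$.

If $\rho=1$, then $E=0$, and the empty dataset with $h_0=k(\cdot,x)$ suffices. This completes case (i).

**5. Matérn kernels.** Here $p(\omega)\asymp(1+\|\omega\|^2)^{-\nu-d/2}$, where $\nu$ is the smoothness. With probability $1-O(1/L)$, all frequencies lie in $\Omega_W$ for $W=(DL)^{1/(2\nu)}$.

Use (12) with $q=\lceil L\rceil$ and $\eta=1/(eW)$. Its support $S$ lies in $\mathcal X$ for large $N$, because $\kappa>0$. Also $\|\psi(c)\|\le e^{-q}\le1/N$, so (9) holds at some $x\in S$.

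A fixed smooth bump of height one, rescaled to radius $\eta/2$ around $x$, vanishes on $S\setminus\{x\}$. The RKHS norm is equivalent to the Sobolev norm of order $\nu+d/2$, so this bump has norm $O(\eta^{-\nu})$. After normalization, $h_0(x)\ge D^{-1/2}N^{-o(1)}$. With (9), this gives $h(x,0)\ge N^{(1-\kappa)/2-o(1)}\hat\sigma(x,0)$. ∎

### A.6 Proof of Corollary 1

Let $N=1+4n\sup\|y\|^2/\lambda=n^{1+b+o(1)}$. In (a), we have $\tau=2$, $\rho=0$ and $t=(1+\theta)^{1/d}/(1+b)>1/2$. Hence $E=1/4$.

The left side of (4) is at most $D(m+1)\log N=n^{o(1)}$. So $\hat\sigma_{i-1}(s_i)^2\le\lambda n^{-1+o(1)}$ at all but $n/\log n$ steps. At these steps, the half-width in (3) is at most
$$N^{-1/4+o(1)}+n^{-1/2+o(1)}=n^{-(1+b)/4+o(1)} .$$

In (b), we have $t>1=\tau/(2\tau-2)$, and Theorem 1(c) applies.

In (c), pad the features with zeros so that $D\sim(1-\theta)D_n$, and take $N=1+4n$. Then $t<1$ and $E_0>0$. Theorem 1(c) gives at most $n$ data points and a function of norm one that vanishes on them, with $h(s)\ge n^{\Omega(1)}\hat\sigma(s)$. Any such function satisfies $h(s)\le\sigma(s)$, by step 1 of A.1. ∎
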